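\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title[A short proof for the Fisher regularized scheme]
{A short proof of well-posedness for the Fisher information regularized JKO scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wasserstein gradient flow; Fisher information; Positivity;
Jensen's inequality; Perspective function.}

\begin{abstract}
We give a short proof of the theorem of Li, Lu and Wang that their Fisher
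information regularized scheme for Wasserstein gradient flows is uniquely
solvable, dissipates a modified energy, keeps the density positive and
conserves mass. After a change of variables, the transport cost and the Fisher
information of a grid face combine into the mean density times a single
strictly convex function. Uniqueness is then the equality case of Jensen's
inequality, and no Hessian is needed. Positivity and existence come from one
estimate between neighboring cells, which yields an explicit lower bound valid
at all time steps. Convexity of the energy, which the original proof uses
tacitly, enters only in the uniqueness statement. An example with two cells
shows that it cannot be omitted there.
\end{abstract}

\maketitle

\section{Introduction}

Let $\rho(t,x)$ be a density on a bounded domain $\Omega\subset\RR^n$, evolving
with no flux through the boundary according to
\begin{equation}\label{gd}
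\partial_t\rho=\nabla\cdot\big(\rho\nabla\delta\cE(\rho)\big),\qquad
\cE(\rho)=\int_\Omega\Big[U(\rho)+V\rho+\tfrac12(W*\rho)\rho\Big]\rd x .
\end{equation}
Here $\delta$ is the first variation, and $U$, $V$, $W$ describe diffusion,
drift and interaction. The Fokker--Planck, porous medium and aggregation
equations have this form. Solutions stay nonnegative, keep their mass and lose
energy, and one asks the same of a discretization.

Variational methods obtain these properties from the gradient flow structure of
\eqref{gd}. The scheme of Jordan, Kinderlehrer and Otto (JKO) \cite{JKO}
minimizes at each step the energy plus a multiple of the squared Wasserstein
distance to the previous density. One group of methods evaluates this distance
by the Benamou--Brenier formula \cite{BB}, using an inner time variable; see
for instance \cite{CCWW}. A second group replaces the inner evolution by a
single step. Positivity is then secured by upwinding, as in Canc\`es,
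Gallou\"et and Todeschi \cite{CGT}, or by the Fisher information
$\cI(\rho)=\int_\Omega|\nabla\log\rho|^2\rho\rd x$, as in the scheme of Li, Lu
and Wang \cite{LLW}. For a time step $\tau>0$ and a parameter $\beta>0$, the
latter takes $\rho^{k+1}$ to be the optimal density in
\begin{equation}\label{MP}
\begin{dcases}
\min_{\rho,m}\ \int_\Omega\frac{|m|^2}{\rho}\rd x
   +\beta^{-2}\tau^2\,\cI(\rho)+2\tau\cE(\rho),\\
\text{s.t.}\quad \rho-\rho^k+\nabla\cdot m=0,\qquad
   m\cdot\nu=0\ \text{ on }\partial\Omega .
\end{dcases}
\end{equation}

The main theorem on the fully discrete form of \eqref{MP} is
\cite[Theorem 5]{LLW}. It asserts unique solvability, decay of a modified
energy, strict positivity and conservation of mass. Its proof follows Li, Yin
and Osher \cite{LYO}. One shows by contradiction that the discrete Fisher
information is infinite on the boundary of the simplex, computes its Hessian,
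rearranges the quadratic form into squares and determines the kernel. One then
repeats the kernel analysis for the block Hessian in $(\rho,m)$. Cui, Dieci and
Zhou \cite[Lemma 3.1]{CDZ} also use the Hessian, for a Fisher information with
logarithmic mean weights.

In this note all of the second order analysis is replaced by the identity
\begin{equation}\label{key}
(\log a-\log b)^2=g(s):=4\Big(s+\frac{s^3}{3}+\frac{s^5}{5}+\cdots\Big)^2,
\qquad s=\frac{a-b}{a+b},\quad a,b>0 .
\end{equation}
Multiplied out, $g$ is a sum of the powers $s^2,s^4,\dots$ with positive
coefficients, so it is strictly convex on $(-1,1)$. The denominator of $s$ is,
up to a factor $2$, the mean density that also divides the flux in the
transport cost. For this reason one application of Jensen's inequality handles
both terms together. The resulting proof is self-contained and gives somewhat
more than the original statement: the positivity constant is explicit and
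independent of $k$, and the initial density may vanish in some cells.

One hypothesis needs comment. The statement of \cite[Theorem 5]{LLW} places no
condition on $\cE$, but its proof establishes strict convexity only for the
other two terms of the objective. It therefore relies on the convexity of
$\cE$, which is assumed explicitly in \cite[Section 3.2]{LLW}. We use this
hypothesis for uniqueness alone, and we show that uniqueness is false without
it.

The underlying principles are known. Convexity of a perspective
$(\theta,y)\mapsto\theta L(y/\theta)$ of a convex function $L$ is the standard
reason why Csisz\'ar's divergences \cite{Csiszar}, the Benamou--Brenier action
and the continuous Fisher information are convex; see \cite{Combettes}. Huo and
Liu \cite{HL} use the convexity of $y^2/\theta$ for a different discrete Fisher
information. The idea that finite Fisher information spreads positivity through
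a connected grid comes from \cite[Lemma 2]{LYO}, and our lower bound is a
quantitative form of it. Explicit bounds for logarithmic mean weights appear in
\cite[Section 3]{CDZ}. What we add is the use of \eqref{key} to put the whole
cost of a face in perspective form, and the shortening that follows.

Section \ref{sec:semi} briefly rederives the time consistency of \eqref{MP}.
Section \ref{sec:full}, which can be read on its own, contains the main theorem
and its proof. Section \ref{sec:ex} examines the convexity hypothesis, and
Section \ref{sec:disc} closes the note.

\section{Semi-discretization and time consistency}\label{sec:semi}

The scheme \eqref{MP} is first order consistent with \eqref{gd}
\cite[Theorem 3]{LLW}. The calculation in \cite{LLW} is formal, in that it
takes for granted that the minimizers are smooth uniformly in $\tau$. We state
that assumption and carry out the same calculation without the Lagrange
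multiplier.

\begin{theorem}[Time consistency]\label{thm:cons}
Let $(\rho,m)$ minimize \eqref{MP}, with $\rho>0$ and with $\rho$, $m$,
$\delta\cE(\rho)$ smooth on $\overline\Omega$. Put $w=m/(\tau\rho)$ and
$R=|w|^2-\beta^{-2}\delta\cI(\rho)$. Then
\begin{equation}\label{trunc}
\frac{\rho-\rho^k}{\tau}-\nabla\cdot\big(\rho\nabla\delta\cE(\rho)\big)
=-\frac\tau2\,\nabla\cdot(\rho\nabla R).
\end{equation}
The right side is $O(\tau)$ if $\beta$ is fixed and $\|\log\rho\|_{C^4}$ and
$\|w\|_{C^2}$ stay bounded as $\tau\to0$.
\end{theorem}

\begin{proof}
For $\xi\in C_c^\infty(\Omega;\RR^n)$ and small $|t|$, the pair
$(\rho-t\nabla\cdot\xi,\,m+t\xi)$ is feasible. The derivative of the objective
at $t=0$ is
\[
\int_\Omega\Big[2\tau\,w\cdot\xi
 +\big(\tau^2R-2\tau\,\delta\cE\big)\nabla\cdot\xi\Big]\rd x .
\]
It vanishes for all $\xi$, so $w=-\nabla\delta\cE+\frac\tau2\nabla R$. Inserting
this in $\rho-\rho^k=-\tau\nabla\cdot(\rho w)$ gives \eqref{trunc}. The last
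claim follows from $\delta\cI=-|\nabla\log\rho|^2-2\Delta\log\rho$.
\end{proof}

On a fixed grid no assumption on the minimizers is needed; see
Proposition~\ref{prop:small}.

\section{Full discretization and its properties}\label{sec:full}

\subsection{The discrete problem}

Take a grid of $N\ge2$ cells, each of volume $\omega$. Write $e=(i,j)$ for an
interior face between the cells $i$ and $j$, listed once with a fixed
orientation, and $h_e>0$ for the spacing across it. We only use that cells and
faces form a finite connected graph, so every space dimension is covered.
Densities $\rho_i$ live on cells and fluxes $m_e$ on interior faces. Set
\[
\theta_e=\frac{\rho_i+\rho_j}{2},\qquad
(\Div m)_i=\sum_{e=(i,j)}\frac{m_e}{h_e}-\sum_{e=(j,i)}\frac{m_e}{h_e},
\]
\[
\cK(\rho,m)=\omega\sum_e\frac{m_e^2}{\theta_e},\qquad
\cI(\rho)=\omega\sum_{e=(i,j)}\frac{\theta_e}{h_e^2}(\log\rho_i-\log\rho_j)^2 .
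\]
A term of $\cI$ is $+\infty$ if exactly one of $\rho_i,\rho_j$ vanishes, and
$0$ if both do. When $\theta_e=0$, the quotient $m_e^2/\theta_e$ is $0$ for
$m_e=0$ and $+\infty$ otherwise. With $\eps=\beta^{-2}\tau^2$, the scheme
\cite[(23)]{LLW} is
\begin{equation}\label{scheme}
\begin{dcases}
\min_{\rho\ge0,\ m}\ F(\rho,m):=\cK(\rho,m)+\eps\,\cI(\rho)+2\tau\cE(\rho),\\
\text{s.t.}\quad\rho-\rho^k+\Div m=0 .
\end{dcases}
\end{equation}
In terms of the modified energy $\cG=\cE+\frac12\beta^{-2}\tau\,\cI$, we have
$F=\cK+2\tau\cG$.

Each flux enters $\Div m$ in two cells with opposite signs, so
\begin{equation}\label{sum}
\sum_i(\Div m)_i=0 .
\end{equation}
Conversely, every vector with zero sum is a divergence, because a flux along a
path transfers any given amount between its endpoints.

Let $\rho^0\ge0$ with $M=\sum_i\rho_i^0>0$. Put
$\cP=\{\rho\ge0:\sum_i\rho_i=M\}$, and let $\cP_+$ consist of its strictly
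positive elements. We assume that $\cE\colon\cP\to\RR\cup\{+\infty\}$ is bounded
below, and that it is finite and continuous on $\cP_+$. This includes the
energies
\begin{equation}\label{Edisc}
\cE(\rho)=\omega\sum_i\big[U(\rho_i)+V_i\rho_i\big]
 +\frac{\omega^2}{2}\sum_{i,j}W_{ij}\rho_i\rho_j
\end{equation}
of \cite{LLW}, with $U$ continuous and $V_i$, $W_{ij}$ arbitrary real numbers.

\subsection{Solvability, dissipation and positivity}

\begin{theorem}\label{thm:main}
Let $\tau,\beta>0$. At every step $k\ge0$ the following hold.
\begin{itemize}
\item[(i)] Problem \eqref{scheme} has a minimizer $(\rho^{k+1},m^{k+1})$. It is
unique if $\cE$ is convex on $\cP_+$.
\item[(ii)] $\cG(\rho^{k+1})+\frac1{2\tau}\cK(\rho^{k+1},m^{k+1})\le\cG(\rho^k)$.
In particular, $\cG$ does not increase.
\item[(iii)] $\min_i\rho_i^{k+1}>c$, with a constant $c>0$ independent of $k$.
\item[(iv)] $\sum_i\rho_i^{k+1}=M$.
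\end{itemize}
Statements \textup{(ii)--(iv)} hold for any choice of minimizers, whether or not
$\cE$ is convex.
\end{theorem}

\begin{proof}
By \eqref{sum} and induction, all feasible densities lie in $\cP$, which is
(iv). The rest follows from two observations.

\smallskip
\emph{(1) A lower bound.} Let $\rho\in\cP$ with $\cI(\rho)\le A<\infty$, and let
$h=\max_eh_e$. If $\rho_i\ge a>0$ and $j$ is a neighbor of $i$, then their
common face alone gives
$\frac{\omega a}{2h^2}(\log\rho_i-\log\rho_j)^2\le A$. Hence
\[
\rho_j\ge\psi_A(a):=a\exp\Big(-h\sqrt{2A/(\omega a)}\Big)\in(0,a].
\]
Some cell has density at least $M/N$, and every cell is within $D$ steps of it,
where $D$ is the diameter of the graph. Applying $\psi_A$ a total of $D$ times,
\begin{equation}\label{lower}
\min_i\rho_i\ge c(A):=\psi_A^{\circ D}(M/N)>0 .
\end{equation}

\emph{(2) One convex function per face.} For $\rho\in\cP_+$ put
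\[
z_e=(v_e,s_e)=\frac1{\theta_e}\Big(m_e,\ \frac{\rho_i-\rho_j}{2}\Big)
\in\RR\times(-1,1).
\]
Then $\rho_i/\rho_j=(1+s_e)/(1-s_e)$. The Taylor series of
$\log\frac{1+s}{1-s}$ gives \eqref{key}, and so
\begin{equation}\label{persp}
\cK+\eps\cI=\omega\sum_e\theta_e\,L_e(z_e),\qquad
L_e(v,s)=v^2+\frac{\eps}{h_e^2}\,g(s).
\end{equation}
Each $L_e$ is strictly convex, since $g$ is a series in $s^2,s^4,\dots$ with
positive coefficients.

\smallskip
(i) The constant density is feasible with a suitable flux, and this pair has a
finite cost $F_0$. On the feasible pairs with $F\le F_0$, both $\cK$ and $\cI$
are bounded, because $\cE$ is bounded below. Thus $\rho$ stays in a compact
subset of $\cP_+$ by \eqref{lower}, and $m$ is bounded because $\theta_e\le M$.
As $F$ is continuous for $\rho\in\cP_+$, these pairs form a compact set. So a
minimizer exists, and every minimizer has $\rho\in\cP_+$.

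Now let $\cE$ be convex, and let $(\rho,m)$ and $(\rho',m')$ be minimizers.
Their midpoint, whose quantities we mark with a bar, is feasible. Both
$\theta_e$ and $\theta_ez_e$ are linear in $(\rho,m)$, so
$\bar z_e=(\theta_ez_e+\theta_e'z_e')/(\theta_e+\theta_e')$. By Jensen's
inequality,
\[
\bar\theta_eL_e(\bar z_e)\le\tfrac12\theta_eL_e(z_e)+\tfrac12\theta_e'L_e(z_e'),
\qquad\text{with equality only if }z_e=z_e' .
\]
If one of these inequalities were strict, then by \eqref{persp} and the
convexity of $\cE$ the midpoint would cost less than the minimum. Hence
$z_e=z_e'$ on every face. From $s_e=s_e'$ we get
$\rho_i/\rho_i'=\rho_j/\rho_j'$ for all neighbors. So $\rho$ is a multiple of
$\rho'$, and $\rho=\rho'$ since the masses agree. Finally
$m_e=\theta_ev_e=m_e'$.

(ii) The pair $(\rho^k,0)$ is feasible and costs $2\tau\cG(\rho^k)$.

(iii) By (ii), $\cG(\rho^{k+1})\le\cG(\rho^1)<\infty$ for all $k\ge0$. Apply
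\eqref{lower} with $A=2\beta^2\tau^{-1}\big(\cG(\rho^1)-\inf\cE\big)$ and take
$c=c(A)/2$.
\end{proof}

Two remarks supplement the proof. Neither is needed for it.

\begin{remark}[Nondegeneracy for Newton's method]
The argument of \cite{LLW} also shows that the Hessian of $\cK+\eps\cI$ is
positive definite in directions that preserve mass. This can be read off from
\eqref{persp}. Along a line in $(\rho,m)$, both $\theta_e$ and $\theta_ez_e$ are
affine, so $\theta_e\ddot z_e+2\dot\theta_e\dot z_e=0$. Since $g''\ge8$,
\[
\frac{\mathrm d^2}{\mathrm dt^2}(\cK+\eps\cI)
=\omega\sum_e\theta_e\,\dot z_e\cdot\nabla^2L_e(z_e)\,\dot z_e
\ge\omega\sum_e\theta_e\Big(2\dot v_e^2+\frac{8\eps}{h_e^2}\dot s_e^2\Big).
\]
If the right side vanishes, then $\dot\rho$ is a multiple of $\rho$. When
$\sum_i\dot\rho_i=0$ this forces $\dot\rho=0$, and then
$\dot m_e=\theta_e\dot v_e=0$.
\end{remark}

\begin{remark}[The case of the DLSS equation]
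For the Derrida--Lebowitz--Speer--Spohn (DLSS) equation, \cite{LLW} takes
$\eps=\tau$. Theorem \ref{thm:main} covers this choice, with
$\beta=\sqrt\tau$. The modified energy $\cG=\cE+\frac12\cI$ is then exactly the
discrete energy of that equation.
\end{remark}

\section{Examples and the role of convexity}\label{sec:ex}

\subsection{Convex energies}
The energy \eqref{Edisc} is convex on $\cP_+$ if $U$ is convex and
$\sum_{i,j}W_{ij}\sigma_i\sigma_j\ge0$ whenever $\sum_i\sigma_i=0$. The potential
$V$ is arbitrary. In particular the minimizer is unique, for all $\tau$ and
$\beta$, in the heat, porous medium, nonlinear Fokker--Planck and DLSS examples
of \cite{LLW}.

\subsection{An aggregation energy with two minimizers}
Take two cells with $\omega=h_e=1$, and start from the density
$(\frac12,\frac12)$. Let $U=V=0$ and $W(x)=a|x|^2$ with $a>0$, so that
$\cE=a\rho_1\rho_2$. The feasible pairs of finite cost are
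\[
\rho=\Big(\frac{1+s}2,\frac{1-s}2\Big),\qquad m=-\frac s2,\qquad |s|<1 .
\]
For these, $\cK=s^2/2$, $\cI=g(s)/2$ and $\cE=a(1-s^2)/4$. Therefore
\[
2F=s^2+\eps g(s)+\tau a(1-s^2)=\tau a+(1+4\eps-\tau a)s^2+O(s^4).
\]
If $\tau a>1+4\eps$, then $s=0$ is not a minimizer. A minimizer $s_*\ne0$ exists
by Theorem \ref{thm:main}, and $-s_*$ is another one because $F$ is even. So
for every $\tau$ and $\beta$ there is an energy of the form \eqref{Edisc} for
which the uniqueness assertion of \cite[Theorem 5]{LLW}, read with no
hypothesis on $\cE$, fails.

\subsection{Small time steps}
For a smooth nonconvex energy, uniqueness returns when the step is small.
Write $(\delta\cE)_i=\omega^{-1}\partial\cE/\partial\rho_i$, and
$(\nabla p)_e=(p_j-p_i)/h_e$ for $e=(i,j)$.

\begin{proposition}\label{prop:small}
Fix the grid, $\beta$ and $\rho^k\in\cP_+$, and suppose that $\cE$ is $C^2$ near
$\rho^k$. For all sufficiently small $\tau$, problem \eqref{scheme} has exactly
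one minimizer, and
\[
\frac{\rho^{k+1}-\rho^k}{\tau}
=\Div\big(\theta(\rho^k)\nabla\delta\cE(\rho^k)\big)+O(\tau).
\]
The threshold for $\tau$ and the implied constant depend on the fixed data.
\end{proposition}

\begin{proof}
Let $\Phi_\tau(m)=F(\rho^k-\Div m,m)$. By Theorem \ref{thm:main}(ii), every
minimizer satisfies
\[
\omega|m|^2/M\le\cK\le2\tau\big(\cG(\rho^k)-\inf\cE\big)=O(\tau).
\]
The Hessian of $\Phi_\tau$ is continuous in $(\tau,m)$ near $(0,0)$, where it
equals $\operatorname{diag}\big(2\omega/\theta_e(\rho^k)\big)$. For small
$\tau$, all minimizers thus lie in a ball on which $\Phi_\tau$ is strictly
convex, so there is only one. It satisfies
\[
0=\frac1{2\omega}\frac{\partial\Phi_\tau}{\partial m_e}
=\frac{m_e}{\theta_e(\rho^k)}+\tau\big(\nabla\delta\cE(\rho^k)\big)_e
+O(|m|^2+\tau^2).
\]
Since $|m|^2=O(\tau)$, this gives first $m=O(\tau)$ and then
$m=-\tau\,\theta(\rho^k)\nabla\delta\cE(\rho^k)+O(\tau^2)$. The constraint in
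\eqref{scheme} completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

The well-posedness of the scheme rests on two facts about a single face. Its
Fisher information bounds the density on one side from below in terms of the
density on the other. Its total cost is the perspective of a strictly convex
function of the velocity and the relative density difference. Connectedness of
the grid turns the first fact into positivity and the second into uniqueness.
The bound \eqref{lower} is uniform in time but not in the mesh size, and we make
no claim about convergence under mesh refinement.

\end{document}
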